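# The Limit Control Principle for Singularly Perturbed Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study finite two-person zero-sum stochastic games with observed states and actions and the limiting average criterion. The transition law is a known analytic function of a small parameter ε whose value is unknown. We give a necessary and sufficient condition for a player to have strategies that are nearly optimal for all small ε at once. The condition holds for every ε-additive perturbation, regular or singular, which extends the limit control principle of Abbad and Filar from one controller to two competing controllers. In contrast with the case of one controller, the principle can fail for quadratic perturbations.**

## I. Introduction

A perturbation of a Markov decision process (MDP) may create transitions that were impossible before. However rare they are, such transitions can change the ergodic structure, and with it the optimal long-run reward. Their probabilities are also the hardest data to measure. It is therefore natural to look for one strategy that is good for every small value of the perturbation parameter ε.

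For one controller such a strategy exists. After the completely decomposable case had been treated by Bielecki and Filar [7], Abbad and Filar [1] considered an arbitrary additive perturbation $p+\epsilon d$. They proved that one deterministic strategy is optimal for all small ε. They deduced the *limit control principle*: a solution of the limit problem is nearly optimal in all slightly perturbed problems [1, Theorem 3.2 and Corollary 3.1]. The same holds for polynomial perturbations [1, Remark 4.1], and algorithms are given in [2].

These arguments use the finiteness of the set of deterministic strategies. They do not apply when the controller faces an opponent who moves simultaneously, since good strategies must then randomize, with probabilities that depend on ε. The closest result for games is that of Mertens and Neyman [15], which provides strategies that are nearly optimal for all small discount rates. Discounting is one particular additive perturbation (see Remark 5.1).

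Other perturbations of games have been studied from several directions. Altman *et al.* [3] treat games with a finite horizon and games in which one player controls the transitions. Solan [18] bounds the change of the value under small relative changes of the transitions, and Attia *et al.* [4] compute directional derivatives of the value. Chatterjee *et al.* [11] study fixed strategies in polynomially perturbed matrix games. Neyman [16] obtains strategies that are robust to imprecise time preferences, and points to imprecise transitions as an open direction. To our knowledge, the limit control principle has not been settled for general stochastic games.

The following example shows that the theory for one controller does not carry over unchanged. The controller picks a row and the opponent picks a column of

$$\begin{pmatrix}\text{win with probability }\epsilon&\text{lose with probability }1\\ \text{lose with probability }\epsilon^2&\text{win with probability }\epsilon\end{pmatrix},$$

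and this is repeated until the controller wins or loses. The payoff is the probability of winning. The value is $1/2$ for every $\epsilon\in(0,1)$, yet the payoff guaranteed by any fixed strategy tends to $0$ with ε.

In this note we prove three results for finite zero-sum games, with no ergodicity assumptions.

1. For an analytic perturbation, the principle holds if and only if averaging the transition law over ε does not lower the limit value of a certain stopped game. In that case one strategy loses at most $C\delta^\gamma$ for all $\epsilon\in(0,\delta]$, where $C,\gamma>0$ depend on the perturbed game (Theorem 4.1).
2. The principle holds for both players whenever all new transitions have the same order in ε. This covers every additive perturbation (Theorem 5.1).
3. For any two distinct orders, it fails in some game whose new transitions have only these orders (Theorem 6.1).

Our strategies depend on the history and are only nearly optimal. For games, neither feature can be avoided (Remark 5.1).

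Several ideas are borrowed. Playing well for a fictitious parameter that is adjusted during the play is the idea of [9] and [15], and we use the theorem of [15] as a tool. Our fictitious parameter is a vector of moments, adjusted by the online gradient method of Zinkevich [19]. The averaging condition is in the spirit of Blackwell's approachability theorem [8], which Kwon *et al.* [14] have used to construct uniformly good strategies in absorbing games. The proof of necessity uses the martingale of posteriors, as in Aumann and Maschler [5].

Section II formulates the limit problem. Section III introduces the averaging condition and proves that it is necessary. Section IV proves that it is sufficient. Section V treats additive perturbations, and Section VI treats perturbations of higher order.

## II. Definitions and Preliminaries

The state space is $S=\{1,\dots,N\}$. In state $s$ the *controller* chooses $a\in A(s)$ and, simultaneously, the *opponent* chooses $b\in B(s)$. Both sets are finite. Let $Z$ be the set of triples $z=(s,a,b)$. The opponent pays the reward $r(z)\in[0,1]$. A *law* $q$ assigns to each $z$ a distribution $q(\cdot|z)$ of the next state. For $e=(z,s')$ we write $q(e):=q(s'|z)$. The resulting game is denoted by $\Gamma(q)$. It is an MDP when every $B(s)$ is a singleton.

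Strategies $\pi$ of the controller and $\tau$ of the opponent may depend on all past states and actions. They may also use private randomization, which by Kuhn's theorem adds no generality. Let $s_t$ and $z_t$ be the state and the triple at time $t=0,1,\dots$. Let $\underline R$ and $\overline R$ be the lower and upper limits of the averages of $r(z_t)$. The norm $\|\cdot\|$ is the maximum norm, and $|\cdot|$ is the Euclidean norm.

We use three known facts about finite games.

**(F1)** For $\beta\in(0,1)$, the game with payoff $E\sum_t\beta(1-\beta)^tr(z_t)$ has a value and stationary optimal strategies [17]. Every stationary strategy has a deterministic stationary best reply.

**(F2)** As $\beta\to0$ these values converge to a vector $\operatorname{val}(q)$ [6]. For every $\eta>0$, the controller has a strategy that ensures $E\underline R\ge\operatorname{val}(q)(s)-\eta$ from every initial state $s$ against every $\tau$. Likewise the opponent has a strategy that ensures $E\overline R\le\operatorname{val}(q)(s)+\eta$. We call these strategies *η-optimal*. They can be chosen to depend on the history only through the states and the rewards [15].

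**(F3)** The map $q\mapsto\operatorname{val}(q)$ is semialgebraic. Indeed, as in [6], Shapley's equation and the passage to the limit are first-order formulas over the reals, so the Tarski–Seidenberg theorem applies. A bounded semialgebraic function $f$ of $\delta>0$ has a limit $f(0+)$, and $|f(\delta)-f(0+)|<\delta^\alpha$ for some $\alpha>0$ and all small $\delta$ [10].

A *perturbation* is a family of laws $p_\epsilon$, $\epsilon\in[0,\epsilon_0]$, whose entries are convergent power series in ε. Put $p:=p_0$. Every nonconstant entry has the form

$$p_\epsilon(e)=p(e)+c(e)\,\epsilon^{k(e)}\,(1+O(\epsilon)),\qquad c(e)\ne0,\quad k(e)\ge1.\tag{2.1}$$

If in addition $p(e)=0$, we call $e$ a *jump of order* $k(e)$. Let $\mathcal K$ be the set of orders of jumps. Let $K\ge1$ be an upper bound for all the exponents in (2.1). The perturbation is *additive* if $p_\epsilon=p+\epsilon d$, in which case $\mathcal K\subseteq\{1\}$.

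Put $n(e):=k(e)$ for a jump, and $n(e):=2k(e)$ for any other nonconstant entry. Let $n(z)$ be the least $n(e)$ among the nonconstant entries $e=(z,s')$. If there is none, put $n(z):=\infty$ and $\epsilon^\infty:=0$. Informally, $\epsilon^{n(z)}$ measures how much one occurrence of $z$ reveals about the size of ε.

Write $E_\epsilon$ for expectation in $\Gamma(p_\epsilon)$. For the initial state $s$ define

$$J_\epsilon(s,\pi,\tau):=\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^TE_\epsilon\, r(z_t),\qquad W_\epsilon(s,\pi):=\inf_\tau J_\epsilon(s,\pi,\tau).$$

By Fatou's lemma, $E_\epsilon\underline R\le J_\epsilon(s,\pi,\tau)\le E_\epsilon\overline R$. Hence $J_\epsilon(s):=\sup_\pi W_\epsilon(s,\pi)$ equals $\operatorname{val}(p_\epsilon)(s)$. The *limit control problem* is

$$J^0(s):=\sup_\pi\ \liminf_{\epsilon\to0}W_\epsilon(s,\pi),\qquad s\in S.\tag{L}$$

Here the opponent's reply may depend on ε, but the controller's strategy may not. For an MDP this is the problem (L) of [1].

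Clearly $J^0\le\lim_{\epsilon\to0}J_\epsilon$, where the limit exists by Lemma 3.2 below. We say that the *limit control principle* holds if there is equality in every state. Equivalently, nearly optimal solutions of (L) are nearly optimal in $\Gamma(p_\epsilon)$ for all small $\epsilon>0$.

Unless stated otherwise, constants $C$, the constants in $O(\cdot)$, and the meaning of "small" depend only on the game and the perturbation.

## III. Asymptotics of the Perturbed Game

Two laws $q,q'$ are *ξ-close* if $\exp(-\xi)q(e)\le q'(e)\le\exp(\xi)q(e)$ for all $e$. Part i) of the next lemma is a version of Solan's estimate [18]. Part ii) combines that estimate with (F2).

*Lemma 3.1:* Let $q$ be the law of a game with $N$ states, and let $\xi>0$.

i) If $q'$ is ξ-close to $q$, then $\|\operatorname{val}(q')-\operatorname{val}(q)\|\le2N\xi$.

ii) The controller has a strategy that ensures $E\underline R\ge\operatorname{val}(q)(s)-3N\xi$ for all $s$ and $\tau$, even if each transition is drawn from a history-dependent law that is ξ-close to $q$. In the same sense, the opponent can ensure $E\overline R\le\operatorname{val}(q)(s)+3N\xi$.

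We call the strategies in ii) *ξ-robust*.

*Proof:* Fix $\beta$ and a pair of stationary strategies, with Markov matrix $Q$ and expected reward vector $\bar r$. The discounted payoff vector is $(I+M)^{-1}\bar r$, where $M=\frac{1-\beta}{\beta}(I-Q)$. By the matrix-forest theorem [12], each entry of $(I+M)^{-1}$ is a ratio of two polynomials in the off-diagonal entries of $Q$, both with nonnegative coefficients and degree less than $N$. Replacing $q$ by $q'$ therefore changes the payoff by a factor of at most $\exp(2N\xi)$. As payoffs lie in $[0,1]$, the change is at most $2N\xi$. Now i) follows from (F1) and (F2).

For ii), let $\mathcal Q$ be the polytope of laws that are ξ-close to $q$. Consider the finite game in which the opponent chooses at each stage, together with $b$, a vertex of $\mathcal Q$ that governs the transition. Let the controller use a stationary strategy that is optimal in the discounted version of $\Gamma(q)$. A deterministic stationary reply amounts to a stationary strategy of the original game together with one law in $\mathcal Q$. By the estimate above, the new game has value at least $\operatorname{val}(q)-2N\xi$.

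Take an $N\xi$-optimal strategy of the new game that uses only states and rewards. It is also a strategy in $\Gamma(q)$. It has the required property, because the opponent can imitate any history-dependent law in $\mathcal Q$ by randomizing over the vertices. The assertion for the opponent is symmetric. □

For $m\in[0,\infty)^{\mathcal K}$ and small $\delta$, let $q_{\delta,m}$ be the law that gives each jump $e$ the probability $c(e)m_{k(e)}\delta^{k(e)}$ and divides the rest of each row in proportion to $p$. By a *multiplier* we mean a positive random variable $X$ with finitely many values. By (2.1),

$$E[p_{\delta X}]\ \text{ is }O(\delta)\text{-close to }\ q_{\delta,m},\qquad\text{where } m_k=E[X^k],\tag{3.1}$$

with a constant that depends on $X$. We write $\mathbf 1$ for the vector of ones.

*Lemma 3.2:* The limit $v:=\lim_{\epsilon\to0}J_\epsilon$ exists, and $\|J_\epsilon-v\|\le\epsilon^\alpha$ for some $\alpha>0$ and all small ε.

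*Proof:* By (3.1) with $X=1$ and Lemma 3.1, $J_\epsilon=\operatorname{val}(q_{\epsilon,\mathbf 1})+O(\epsilon)$. Apply (F3). □

*Lemma 3.3:* Let $\pi$ and $\tau$ be played in $\Gamma(p_\epsilon)$ from $s$. Let $\theta\le\infty$ be a random time such that the event $\{\theta=t\}$ is determined by the history up to $s_t$ and the opponent's private randomization. Then

$$E_\epsilon\big[v(s_\theta)1_{\{\theta<\infty\}}+\overline R\,1_{\{\theta=\infty\}}\big]\ge W_\epsilon(s,\pi)-\|J_\epsilon-v\|.$$

*Proof:* Let the opponent switch at time θ to an η-optimal strategy. The resulting expectation of $\overline R$ is at least $W_\epsilon(s,\pi)$. It is also at most the left-hand side plus $\|J_\epsilon-v\|+\eta$. Let $\eta\to0$. □

We now define the *stopped game* $G(q,\epsilon)$. It is played like $\Gamma(q)$, but it can end in three ways.

1. The opponent has an additional action, *stop*. Using it at time $t$ ends the game with payoff $v(s_t)$.
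2. If the transition $(z_t,s_{t+1})$ is a jump, the game ends with payoff $v(s_{t+1})$.
3. After any other transition an independent coin is tossed. With probability $\epsilon^{n(z_t)}$ it ends the game with payoff $v(s_{t+1})$.

Ending with payoff $v(s')$ means moving to an absorbing copy of $s'$ with reward $v(s')$. Thus $G(q,\epsilon)$ is a finite stochastic game with $2N$ states. Let $U(q,\epsilon)\in\mathbb R^S$ be its value. By the first rule, $U(q,\epsilon)\le v$. If $q$ and $q'$ are ξ-close, then so are the laws of $G(q,\epsilon)$ and $G(q',\epsilon)$.

The *averaging condition* is

$$\lim_{\epsilon\to0}U\big(E[p_{\epsilon X}],\epsilon\big)=v\qquad\text{for every multiplier }X.\tag{3.2}$$

It involves only the values of games whose law is known to both players. We show that it is necessary even for a controller who knows ε up to a bounded factor.

*Proposition 3.1:* Suppose that

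$$\lim_{\epsilon\to0}\ \sup_\pi\ \inf_{\epsilon\le\epsilon'\le\Lambda\epsilon}W_{\epsilon'}(s,\pi)=v(s)\qquad\text{for all }\Lambda>1,\ s\in S.\tag{3.3}$$

Then (3.2) holds.

*Proof:* Let $X$ take the values $x_i$ with probabilities $w_i>0$, and fix $\xi,\eta>0$. For every sufficiently small ε we have $\|J_{\epsilon x_i}-v\|\le\eta$ for all $i$, and (3.3) gives a strategy $\pi$ with $W_{\epsilon x_i}(s,\pi)\ge v(s)-\eta$ for all $i$ and $s$. Put $\bar p:=E[p_{\epsilon X}]$. Let $\tau$ be a ξ-robust strategy of the opponent in $G(\bar p,\epsilon)$.

We construct a play of the stopped game from $s$, divided into *rounds*. At the start of each round a hidden index $i$ is drawn from $w$, independently of the past, and the controller restarts $\pi$. During the round the transitions follow $p_{\epsilon x_i}$. The opponent uses $\tau$ throughout.

Let $\mu_t$ be the conditional distribution of the current index given the observed history at time $t$, and put $\tilde p_t:=\sum_i\mu_t(i)p_{\epsilon x_i}$. After the transition, the conditional distribution becomes

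$$\mu_t^+(i)=\mu_t(i)\,\frac{p_{\epsilon x_i}(s_{t+1}|z_t)}{\tilde p_t(s_{t+1}|z_t)}.$$

A new round starts at time $t+1$ if the game has not ended and $|\log(\mu_t^+(i)/w_i)|>\xi$ for some $i$.

The observed play is governed by the history-dependent laws $\tilde p_t$. By construction these are ξ-close to $\bar p$. Let $Y$ be the terminal payoff, or $\overline R$ if the game never ends. Lemma 3.1 gives

$$EY\le U(\bar p,\epsilon)(s)+6N\xi.\tag{3.4}$$

Next we bound the number of rounds. Call time $t$ *active* if the game has not ended and the opponent does not stop. Put $D_t:=\mu_t^+-\mu_t$ at active times and $D_t:=0$ otherwise. These are martingale differences. At an active time, the conditional expectation of $|D_t|^2$ given the history and $z_t$ is at most

$$\sum_i\ \sum_{s':\,\tilde p_t(s'|z_t)>0}\frac{\big(p_{\epsilon x_i}(s'|z_t)-\tilde p_t(s'|z_t)\big)^2}{\tilde p_t(s'|z_t)}\le C_X\,\epsilon^{n(z_t)},$$

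where $C_X$ depends on $X$. Indeed, a constant entry contributes zero. For a nonconstant entry $e$ the numerator is $O(\epsilon^{2k(e)})$, while the denominator has order $\epsilon^{k(e)}$ if $e$ is a jump and order $1$ otherwise.

An active time ends the game with probability at least $\epsilon^{n(z_t)}$, and the game ends at most once. Hence $E\sum_t|D_t|^2\le C_X$. Let $\Sigma_j$ be the sum of the $D_t$ over round $j$. The round to which $t$ belongs is known at time $t$, so orthogonality of martingale differences gives $\sum_jE|\Sigma_j|^2\le C_X$. If round $j+1$ starts, then $|\Sigma_j|\ge(1-\exp(-\xi))\min_iw_i$. Therefore the expected number of rounds is at most a constant $C'$ that depends on $X$ and ξ, but not on η or ε.

Put $Y_0:=v(s)$. Let $Y_j$ be the value of $v$ at the state where round $j$ ends. Put $Y_j:=\overline R$ if round $j$ never ends, and $Y_j:=Y_{j-1}$ if it never starts. Condition on the past and on the index of round $j$, and regard the coins as the opponent's private randomization. Lemma 3.3 then gives

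$$E[Y_j-Y_{j-1}]\ge-2\eta\,P(\text{round }j\text{ starts}).$$

Almost surely $Y_j=Y$ for all large $j$, so $EY\ge v(s)-2\eta C'$. Together with (3.4), this yields

$$\liminf_{\epsilon\to0}U\big(E[p_{\epsilon X}],\epsilon\big)(s)\ge v(s)-2\eta C'-6N\xi.$$

Let $\eta\to0$ and then $\xi\to0$. □

## IV. A Criterion for the Limit Control Principle

In Lemmas 4.1–4.4 we assume (3.2). The controller will keep an upper bound δ for ε and play an *epoch* that costs only a power of δ, whatever the value of $\epsilon\in(0,\delta]$. At the end of the epoch the controller can, with high probability, either estimate ε with small relative error or halve the bound.

We first make (3.2) quantitative. Define the compact convex semialgebraic sets

$$\mathcal C:=\operatorname{conv}\{(x^k)_{k\in\mathcal K}:0\le x\le1\},\qquad \mathcal C_\kappa:=\kappa\mathbf 1+(1-\kappa)\mathcal C,\quad0<\kappa\le1.$$

Since $\mathbf 1\in\mathcal C$, the sets $\mathcal C_\kappa$ lie in $\mathcal C$ and shrink as κ grows. If there are no jumps, all these sets consist of one point.

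*Lemma 4.1:* There is $\alpha\in(0,1]$ such that, for all small δ and $\kappa=\delta^\alpha$,

$$\|v-U(q_{\delta,m},\kappa\delta)\|\le\kappa\qquad\text{for all }m\in\mathcal C_\kappa.$$

Every smaller positive α has the same property.

*Proof:* Put $f(\delta,m,u):=\|v-U(q_{\delta,m},u\delta)\|$. Fix $\kappa\in(0,1]$ and let $\mathcal D_\kappa:=\mathcal C_\kappa\times[\kappa,1]$.

If $m$ is the moment vector of a multiplier $X$, then $f(\delta,m,u)\to0$ as $\delta\to0$. To see this, apply (3.2) to $X/u$ with $\epsilon=u\delta$, and use (3.1) and Lemma 3.1. Such vectors $m$ are dense in $\mathcal C_\kappa$.

On $\mathcal D_\kappa$ all coordinates are at least κ. Hence the logarithms of the positive entries of the law of $G(q_{\delta,m},u\delta)$ are Lipschitz in $(m,u)\in\mathcal D_\kappa$, uniformly for small δ. By Lemma 3.1 the functions $f(\delta,\cdot,\cdot)$ are equicontinuous on $\mathcal D_\kappa$. They therefore tend to zero uniformly on that set.

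It follows that

$$\kappa_0(\delta):=\inf\{\kappa\in(0,1]:f(\delta,\cdot,\cdot)\le\kappa\text{ on }\mathcal D_\kappa\}$$

tends to zero with δ. The sets $\mathcal D_\kappa$ shrink as κ grows, so every $\kappa\in(\kappa_0(\delta),1]$ has the property in braces. By (F3), $\kappa_0$ is semialgebraic, and $\kappa_0(\delta)<\delta^\alpha$ for some $\alpha>0$ and all small δ. □

Fix an α that serves in both Lemma 3.2 and Lemma 4.1. With each small *scale* δ we associate

$$\kappa:=\delta^\alpha,\qquad\rho:=\kappa^{1/2},\qquad H:=\lceil\rho^{-3/2}\rceil,\qquad\zeta:=\rho^{1/(8K)}.$$

Note that $\delta\le\kappa=\rho^2\le\zeta$.

Let $p'_\epsilon$ be the law $p_\epsilon$ conditioned on the absence of a jump. Choose $C_0>0$ such that $p'_\epsilon$ is $C_0\epsilon$-close to $p$ for all small ε. For $m\in\mathcal C_\kappa$, let $\pi_{\delta,m}$ be a $C_0\delta$-robust strategy of the controller in $G(q_{\delta,m},\kappa\delta)$. It can be used in the original game until the first jump.

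A *block* at scale δ is a stretch of play defined as follows. Its *clock* is the sum of $\delta^{n(z_t)}$ over its stages. The block ends after the first stage at which a jump occurs or the clock reaches ρ. The clock thus never exceeds $2\rho$. A block may last forever.

The *outcome* $Y$ of a block is the value of $v$ at the state where it ends, or $\underline R$ if it never ends. Its *gradient* $g\in\mathbb R^{\mathcal K}$ is zero if it ends with a jump. Otherwise

$$g_k:=\sum_{t\text{ in the block}}\ \ \sum_{s':\,(z_t,s')\text{ is a jump of order }k}c(z_t,s')\,\delta^k\,\big(v(s')-Y\big).$$

A jump from $z$ has order at least $n(z)$, so $|g|=O(\rho)$. For $0<\epsilon\le\delta$ put $m^*:=((\epsilon/\delta)^k)_{k\in\mathcal K}\in\mathcal C$.

*Lemma 4.2:* Let $0<\epsilon\le\delta$ and $m\in\mathcal C_\kappa$. Suppose that the controller uses $\pi_{\delta,m}$ in a block that starts at $s$. Then, against every $\tau$, the block ends with a jump with probability $O(\rho)$, and

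$$E_\epsilon Y\ge v(s)+E_\epsilon\langle m^*-m,g\rangle-C\rho^2.$$

*Proof:* Let $E'$ denote expectation for the same strategies under the law $p'_\epsilon$. Consider weights $j(e)\in[0,2c(e)\delta^{k(e)}]$ on the jumps, with $j(e)=0$ for all other $e$. Let $q^j$ be the law that gives the jumps these probabilities and divides the rest of each row according to $p'_\epsilon$. Let $E^j$ be the corresponding expectation.

A block under $q^j$ can be generated in two steps. First draw a block under $p'_\epsilon$. Then go through its stages in order, and at stage $t$ cut it off by a jump to $s'$ with probability $j(z_t,s')$. Along any block these probabilities sum to $O(\rho)$. Hence the conditional probability of no cut before a given stage, or of no cut at all, is $1-O(\rho)$. Consequently

$$E^jY=E'Y+E'\sum_{t\text{ in the block}}\sum_{s'}j(z_t,s')\big(v(s')-Y\big)+O(\rho^2),\qquad E^jg=E'g+O(\rho^2).\tag{4.1}$$

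First take $j(e)=p_\epsilon(e)=c(e)m^*_{k(e)}\delta^{k(e)}(1+O(\delta))$ on the jumps. Then $q^j=p_\epsilon$. This proves the bound on the probability of a jump, and (4.1) gives

$$E_\epsilon Y=E'Y+\langle m^*,E'g\rangle+O(\rho^2),\qquad E_\epsilon g=E'g+O(\rho^2).\tag{4.2}$$

Next take $j(e)=c(e)m_{k(e)}\delta^{k(e)}$. Then

$$E^jY=E'Y+\langle m,E'g\rangle+O(\rho^2),\tag{4.3}$$

and $q^j$ is $C_0\delta$-close to $q_{\delta,m}$. In $G(q^j,\kappa\delta)$ let the opponent follow $\tau$ and stop when the block ends. The lower average reward of this game equals $Y$ unless a coin ends the game. That event has probability at most $2\kappa\rho$, because $(\kappa\delta)^{n(z)}\le\kappa\delta^{n(z)}$. By the robustness of $\pi_{\delta,m}$ and Lemma 4.1,

$$E^jY\ge v(s)-\kappa-6NC_0\delta-2\kappa\rho\ge v(s)-C\rho^2.$$

Subtracting (4.3) from (4.2) completes the proof. □

An *epoch* at scale δ consists of $H$ consecutive blocks. In block $i$ the controller starts $\pi_{\delta,m^i}$ afresh, where

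$$m^1:=\mathbf 1,\qquad m^{i+1}:=\Pi(m^i-\lambda g^i),\qquad\lambda:=\frac1{\rho\sqrt H}.$$

Here $g^i$ is the gradient of block $i$, and Π is the Euclidean projection onto $\mathcal C_\kappa$. The gradient of a completed block is computed from the observed play, so this rule does not involve ε. The outcome of an epoch is the outcome of the last of its blocks that starts.

*Lemma 4.3:* Let $0<\epsilon\le\delta$. Against every $\tau$, the outcome $Y$ of an epoch that starts at $s$ satisfies $E_\epsilon Y\ge v(s)-C\rho^{1/4}$.

*Proof:* Put $g^i:=0$ for blocks that never start, and let $m':=\kappa\mathbf 1+(1-\kappa)m^*\in\mathcal C_\kappa$. As in [19],

$$|m^{i+1}-m'|^2\le|m^i-m'|^2-2\lambda\langle m^i-m',g^i\rangle+\lambda^2|g^i|^2.$$

Sum over $i$ and use $|m'-m^*|=O(\kappa)$. On every play we obtain

$$\sum_{i=1}^H\langle m^i-m^*,g^i\rangle\le C\big(\lambda^{-1}+\lambda H\rho^2+H\kappa\rho\big)=O(\rho^{1/4}).$$

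Now apply Lemma 4.2 to each block that starts, conditionally on the preceding history. The differences between successive outcomes telescope, and so

$$E_\epsilon Y-v(s)\ge-E_\epsilon\sum_{i=1}^H\langle m^i-m^*,g^i\rangle-CH\rho^2.$$

Since $H\rho^2=O(\rho^{1/2})$, the lemma follows. □

At the end of an epoch the controller forms an estimate $\hat x\in[0,1]$ of $\epsilon/\delta$. For each $z$ with $n(z)<\infty$, fix an entry $e_z=(z,s_z)$ with $n(e_z)=n(z)$, and put

$$T_z:=\left\lceil\frac{\rho^{-1/2}\,\delta^{-n(z)}}{2|Z|}\right\rceil.$$

Take the first such $z$, in a fixed ordering, that occurred at least $T_z$ times in the epoch. If there is none, put $\hat x:=0$. Otherwise let $f_z$ be the fraction of its first $T_z$ occurrences that were followed by $s_z$. Define $\hat x$ by letting $\hat x^{k(e_z)}$ be the point of $[0,1]$ nearest to

$$F_z:=\frac{f_z-p(e_z)}{c(e_z)\,\delta^{k(e_z)}}.$$

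We call the estimate *accurate* if $|\hat x-\epsilon/\delta|\le\zeta$.

*Lemma 4.4:* Let $0<\epsilon\le\delta$. Against every $\tau$, the probability that the epoch ends with an inaccurate estimate is $O(\rho^{1/4})$.

*Proof:* By Lemma 4.2 and Markov's inequality, the probability that more than $H/2$ blocks end with a jump is $O(\rho)$. Outside this event, the clocks of a completed epoch add up to at least $H\rho/2\ge\rho^{-1/2}/2$. Some $z$ has then occurred at least $T_z$ times.

For each $z$, draw in advance an independent sequence of samples from $p_\epsilon(\cdot|z)$, and use them at the successive occurrences of $z$. This does not change the distribution of the play, and it defines $F_z$ on every play. Write $x=\epsilon/\delta$ and $k=k(e_z)$. By (2.1), $F_z$ has mean $x^k+O(\delta)$. Its variance is at most

$$\frac{p_\epsilon(e_z)}{T_z\,c(e_z)^2\,\delta^{2k}}=O(\rho^{1/2}).$$

Indeed, if $e_z$ is a jump then $p_\epsilon(e_z)=O(\delta^k)$ and $n(z)=k$, and otherwise $n(z)=2k$.

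By Chebyshev's inequality, $|F_z-x^{k(e_z)}|\le\rho^{1/8}$ for all these $z$, except with probability $O(\rho^{1/4})$. Outside the two exceptional events, the selected $z$ gives $|\hat x-x|\le|\hat x^k-x^k|^{1/k}\le\zeta$. □

*Theorem 4.1:* For every finite game and every analytic perturbation, the following are equivalent.

a) The limit control principle holds, that is, $J^0=v$.

b) Condition (3.3) holds.

c) The averaging condition (3.2) holds.

d) There are $C,\gamma,\bar\delta>0$ such that for every $\delta\in(0,\bar\delta]$ the controller has a strategy $\pi_\delta$ with

$$E_\epsilon\underline R\ge J_\epsilon(s)-C\delta^\gamma$$

for all $\epsilon\in(0,\delta]$, all initial states $s$, and all $\tau$.

*Proof:* The implications d) ⇒ a) ⇒ b) are immediate from the definitions and Lemma 3.2. Proposition 3.1 gives b) ⇒ c). It remains to prove c) ⇒ d).

Put $\delta_j:=2^{-j}\delta$ for $j\ge0$, and let $\rho_j,\zeta_j$ be the associated parameters. Take $\bar\delta$ so small that the preceding lemmas apply and $\zeta_0\le1/12$. The strategy $\pi_\delta$ starts with an epoch at scale $\delta_0$. When the epoch at scale $\delta_j$ ends with the estimate $\hat x$, it proceeds as follows.

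i) If $\hat x\le1/3$, it starts an epoch at scale $\delta_{j+1}$.

ii) If $\hat x>1/3$, it puts $\hat\epsilon:=\hat x\delta_j$ and follows forever a $C_1\zeta_j$-robust strategy of $\Gamma(p_{\hat\epsilon})$. The constant $C_1$ is chosen below.

Fix $\epsilon\in(0,\delta]$, $s$, and $\tau$. Call an epoch *valid* if it starts and all earlier estimates were accurate. This is determined by the history at its start. In case i), an accurate estimate implies $\epsilon/\delta_j\le1/3+1/12<1/2$. By induction, a valid epoch at scale $\delta_j$ satisfies $\epsilon\le\delta_j$. Thus Lemmas 4.3 and 4.4 apply to every valid epoch, and there are at most $1+\log_2(\delta/\epsilon)$ such epochs.

Let $Y^*$ be the outcome of the last valid epoch. Summing the bounds of Lemma 4.3, we get

$$E_\epsilon Y^*\ge v(s)-C\sum_{j\ge0}\rho_j^{1/4}=v(s)-O(\rho_0^{1/4}),\tag{4.4}$$

since the series is geometric. There are three possibilities for the last valid epoch.

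First, it may never end. Then $\underline R=Y^*$.

Second, it may end with an inaccurate estimate. By Lemma 4.4 this has probability at most $C\sum_j\rho_j^{1/4}=O(\rho_0^{1/4})$.

Third, it may end, at some scale $\delta_j$, with an accurate estimate $\hat x>1/3$. Then $\epsilon/\delta_j\ge1/4$, and so $|\log(\hat\epsilon/\epsilon)|\le4\zeta_j$. By (2.1) and $\delta_j\le\zeta_j$, the laws $p_\epsilon$ and $p_{\hat\epsilon}$ are $C_1\zeta_j$-close for a constant $C_1$ that depends only on the perturbation. This is our choice of $C_1$. By Lemmas 3.1 and 3.2, the conditional expectation of $\underline R$ given the history is then at least

$$Y^*-\hat\epsilon^{\,\alpha}-3NC_1\zeta_j\ge Y^*-C\zeta_0.$$

Combining the three cases with (4.4) gives $E_\epsilon\underline R\ge v(s)-O(\zeta_0)$. Finally, $\|J_\epsilon-v\|\le\delta^\alpha\le\zeta_0$ and $\zeta_0=\delta^{\alpha/(16K)}$. Hence d) holds with $\gamma=\alpha/(16K)$. □

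*Corollary 4.1:* Suppose that the rewards are rational and the entries of $p_\epsilon$ are polynomials with rational coefficients. Then it is decidable whether the limit control principle holds.

*Proof:* By (3.1) and Lemma 3.1, the validity of the limit in (3.2) depends on $X$ only through $(E[X^k])_{k\in\mathcal K}$. By Carathéodory's theorem it suffices to consider multipliers with at most $|\mathcal K|+1$ values. As in (F3), $v$ and $U$ are defined by first-order formulas with rational coefficients. Hence (3.2) is a first-order sentence over the reals, and Tarski's procedure decides it. □

## V. Additive Case

We now show that the averaging condition holds automatically for the perturbations of [1, Section II].

*Lemma 5.1:* If all jumps have the same order, then (3.2) holds.

*Proof:* Let $k$ be that order and let $X$ be a multiplier. Put $x:=(E[X^k])^{1/k}$, or $x:=1$ if there are no jumps. By (3.1), $E[p_{\epsilon X}]$ is $O(\epsilon)$-close to $p_{\epsilon x}$. By Lemma 3.1, it is enough to show that $U(p_{\epsilon x},\epsilon)\to v$.

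In $G(p_{\epsilon x},\epsilon)$ let the controller use an η-optimal strategy of $\Gamma(p_{\epsilon x})$, and let the opponent use an η-optimal strategy of the stopped game. Apply Lemma 3.3 to the time at which the game ends, regarding the coins as the opponent's private randomization. We obtain

$$U(p_{\epsilon x},\epsilon)(s)+\eta\ge J_{\epsilon x}(s)-\eta-\|J_{\epsilon x}-v\|.$$

Let $\eta\to0$ and then $\epsilon\to0$, and recall that $U\le v$. □

*Theorem 5.1:* Let the perturbation be additive or, more generally, analytic with all jumps of the same order. There are $C,\gamma,\bar\delta>0$ such that for every $\delta\in(0,\bar\delta]$ there are strategies $\pi_\delta$ and $\tau_\delta$ with

$$J_\epsilon(s,\pi,\tau_\delta)-C\delta^\gamma\le J_\epsilon(s)\le J_\epsilon(s,\pi_\delta,\tau)+C\delta^\gamma$$

for all $\epsilon\in(0,\delta]$ and all $s,\pi,\tau$. In particular $J^0=v$, and the game with payoff $\liminf_{\epsilon\to0}J_\epsilon(s,\pi,\tau)$ has the value $v(s)$.

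*Proof:* The second inequality follows from Lemma 5.1 and Theorem 4.1. For the first, exchange the players and replace $r$ by $1-r$. This preserves the hypothesis and yields $\tau_\delta$ with $E_\epsilon\overline R\le J_\epsilon(s)+C\delta^\gamma$ against every $\pi$. The last assertions follow by letting $\epsilon\to0$ and then $\delta\to0$. □

*Corollary 5.1 (Limit Control Principle):* Under the hypothesis of Theorem 5.1, let $\pi^0$ attain the supremum in (L) to within $\eta\ge0$ in every state. Then for every $\eta'>\eta$ and all sufficiently small $\epsilon>0$,

$$0\le J_\epsilon(s)-W_\epsilon(s,\pi^0)<\eta',\qquad s\in S.$$

*Proof:* We have $\liminf_{\epsilon\to0}W_\epsilon(s,\pi^0)\ge J^0(s)-\eta=\lim_{\epsilon\to0}J_\epsilon(s)-\eta$. □

For an MDP and $\eta=0$, this gives [1, Corollary 3.1].

*Remark 5.1:* Take any finite game and add two absorbing states with rewards $1$ and $0$. After $z$, move to them with probabilities $\epsilon r(z)$ and $\epsilon(1-r(z))$, and otherwise follow the original law. This perturbation is additive, and $J_\epsilon(s,\pi,\tau)$ is the payoff of the original game with discount rate ε. For this perturbation the principle is due to Mertens and Neyman [15].

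The same construction shows that the exactly optimal deterministic strategy of [1, Theorem 3.2] has no counterpart for games. In the Big Match [9], an optimal strategy for the discount rate ε must play the absorbing action at the first stage with probability $\epsilon/(1+\epsilon)$. No strategy is therefore optimal for two values of ε. Moreover, Markov strategies cannot achieve arbitrarily small errors for all small discount rates in that game (see [13, Section 3.1]).

## VI. Perturbations of Higher Order

We finally show that the hypothesis of Theorem 5.1 is the weakest one that can be stated in terms of the set $\mathcal K$ alone.

Let $1\le k<l$ be integers. Consider a game with one nonabsorbing state $s$, where the reward is $0$, and two absorbing states, *win* and *loss*, with rewards $1$ and $0$. In $s$ both players have the actions $0,\dots,l-1$, taken modulo $l$. The pair $(a,b)=(b,b)$ leads to a win with probability $\epsilon^k$. The pair $(b+1,b)$ leads to a loss with probability

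$$\phi_b:=\begin{cases}\epsilon^l,&0\le b<k,\\ 1,&k\le b<l.\end{cases}$$

In all other cases the state remains $s$. Thus $\mathcal K=\{k,l\}$, and $J_\epsilon(s,\pi,\tau)$ is the probability of a win. The example in Section I is the case $k=1$, $l=2$.

*Theorem 6.1:* In this game $J_\epsilon(s)=1/2$ for all $\epsilon\in(0,1)$, while $\lim_{\epsilon\to0}W_\epsilon(s,\pi)=0$ for every strategy $\pi$. In particular, $J^0(s)=0<v(s)$.

*Proof:* Since $\prod_b\phi_b=(\epsilon^k)^l$, there is a positive probability vector $x$ with $x_b\epsilon^k=x_{b+1}\phi_b$ for all $b$. If the controller always uses $x$, then against each column a win and a loss have the same positive probability. The payoff is therefore $1/2$ against every $\tau$. In the same way, the opponent holds the payoff to $1/2$ by a positive vector $y$ with $y_a\epsilon^k=y_{a-1}\phi_{a-1}$ for all $a$. Hence $J_\epsilon(s)=1/2$.

Now fix $\pi$, $\mu\in(0,1)$, and $\eta>0$, and put $\omega:=\mu^{1-k/l}$. Call a loss *direct* if it occurs in a column $b\ge k$. Put $\phi'_b:=\mu\epsilon^l$ for $b<k$ and $\phi'_b:=1$ for $b\ge k$. Then $\prod_b(\omega\phi'_b)=(\mu\epsilon^k)^l$. Hence there is a positive probability vector $y'$, depending on ε, with

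$$y'_a\,\mu\epsilon^k=\omega\,y'_{a-1}\phi'_{a-1}\qquad\text{for all }a.$$

At a stage where the opponent uses $y'$, every row therefore satisfies

$$P(\text{win})=\omega\,P(\text{loss by a jump})+\frac\omega\mu\,P(\text{direct loss}).\tag{6.1}$$

We use an exhaustion argument that is familiar from the study of the Big Match. Let $P^*$ be the supremum, over all strategies of the opponent, of the probability of a direct loss under $\pi$ and the unperturbed law $p$. Choose $\tau_0$ and $T$ such that, under $p$, a direct loss occurs before stage $T$ with probability at least $P^*-\eta$. Neither choice depends on ε.

Let $\tau$ follow $\tau_0$ before stage $T$ and use $y'$ from then on. By the definition of $P^*$, the probability under $p$ of a direct loss at stage $T$ or later is at most η. The same bound holds under $p_\epsilon$, because every finite history that ends with a direct loss is no more likely under $p_\epsilon$ than under $p$.

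The probability of a win before stage $T$ is at most $T\epsilon^k$. Summing (6.1) over the later stages gives

$$W_\epsilon(s,\pi)\le J_\epsilon(s,\pi,\tau)\le T\epsilon^k+\omega+\frac{\omega\eta}{\mu}.$$

Let $\epsilon\to0$, then $\eta\to0$, and then $\mu\to0$. □

*Corollary 6.1:* Let $\mathcal K_0$ be a set of positive integers. The limit control principle holds for all finite games and all analytic perturbations with $\mathcal K\subseteq\mathcal K_0$ if and only if $\mathcal K_0$ has at most one element.

*Proof:* Combine Theorems 5.1 and 6.1. □
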